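\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\bib{\vskip8pt\par\noindent\hangindent=0.5 true cm\hangafter=1}

\begin{document}

\begin{center}
{\LARGE Limits of hierarchical centering for\\ nested linear mixed models\\}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Hierarchical centering is a standard way to speed up variational algorithms and Gibbs samplers for linear mixed models. We determine how much it can achieve under deterministic scans in nested Gaussian models with $k\ge2$ levels of scalar effects, known variances and a flat prior on the mean. For every such model, however unbalanced, we construct a centering and a scan whose rate of convergence is at most $1-1/(76k)$. We also give a model in which every centering and scan has rate at least $1-(\log 4)/(k-1)$. The construction centers an effect about some of its ancestors and skips others, as in the partial centering of Tan and Nott. Skipping is necessary. If each effect must be either fully centered or non-centered, the best guaranteed relative progress of the variational objective in one sweep has worst-case order $(\log k)^2/k^2$, against $1/k$ when skipping is allowed. The same orders hold for the spectral gap of the forward--backward Gibbs sampler. For one-directional scans, there are balanced models in which every such restricted choice, made level by level, has spectral gap $O\{\log\log k/(k\log k)\}$.
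\end{abstract}

\section{Introduction}

Hierarchical centering (Gelfand {\it et al.}, 1995) replaces the effects in a linear mixed model by sums of effects, so that coordinatewise algorithms move more freely. Tan and Nott (2014) applied it to variational algorithms for mixtures of linear mixed models. They showed that, for a Gaussian target, the variational algorithm and the Gibbs sampler converge at the same rate. Their model has a fixed effect $\beta$, a cluster effect $b$ and unit effects $a_i$. Besides full centering they use the parametrization $(\beta,\,b,\,\beta+a_i)$, which centers $a_i$ about $\beta$ and skips the level in between. We ask how fast the algorithm can be made by the best centering, with skipping allowed, in a nested model with $k$ levels of scalar effects and known variances.

There are three main findings. First, every such model has a centering and a scan with rate at most $1-1/(76k)$, whatever the size and imbalance of the design (Theorem 1). Second, the order $1/k$ cannot be improved. With a flat prior on $\beta$, there is a model in which no centering and no deterministic scan has rate below $2^{-1/\lfloor k/2\rfloor}$ (Theorem 3). Third, the conventional choice between a centered and a non-centered form for each effect is inferior to skipping. In the worst case it needs order $k^2/(\log k)^2$ forward--backward sweeps to reduce the error by a constant factor, where skipping needs order $k$ (Theorems 2 and 4). For one-directional scans, conventional choices made level by level lose a factor of order at least $\log k/\log\log k$ (Theorem 4).

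Roberts and Sahu (1997) expressed the rate of a Gaussian Gibbs sampler as a spectral radius. For balanced two-level models, the better of the centered and non-centered rates is at most $1/2$ (Papaspiliopoulos {\it et al.}, 2007). The work closest to ours is Zanella and Roberts (2021). They proved that the best of the four conventional parametrizations of a balanced three-level model has rate at most $2/3$. They also solved the unbalanced two-level case, proposed a heuristic for unbalanced three-level models, and developed a multigrid decomposition for deeper symmetric models, part of which we use. We know of no published bound on the best attainable rate at general depth. Goplerud {\it et al.} (2023) related the speed of variational algorithms for mixed models to their underestimation of variance. For the best centering, we find that the worst-case factor of underestimation is also of order $k$.

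Several ideas are borrowed from other areas. Our centering uses the partial sums of the binary indexed tree of Fenwick (1994), and is similar in spirit to the hierarchical bases of Yserentant (1986). In balanced models the algorithm reduces to periodic pairwise averaging on a tree, whose rate Anderson {\it et al.} (2010) showed to be independent of the order of the edges. The slowness in Theorem 4(a) is akin to that found by Sun and Ye (2021) for cyclic coordinate descent.

Sections 2--4 set out the models, the variational algorithm and the class of centerings. Section 5 constructs fast centerings and Section 6 proves the lower bounds. Examples follow in Section 7 and closing remarks in Section 8. One longer proof is placed in Section 9.

\section{Nested linear mixed models}

A nested design is a finite tree with root $o$ whose leaves are the observations. Nodes that are not leaves are {\it internal}. Write $d(u)$ for the depth of node $u$, with $d(o)=0$, and let $k\ge2$ be the largest depth. For each leaf $w$ we observe
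\[
y_w=\beta+\sum_u\epsilon_u ,
\]
where the sum is over the nodes $u\ne o$ on the path from $o$ to $w$, including $w$. The $\epsilon_u\sim N(0,1/c_u)$ are independent and scalar, with known precisions $c_u>0$. The prior on $\epsilon_o=\beta$ is flat, and we put $c_o=0$.

The model is {\it balanced} if every node of depth $l-1$ has $n_l\ge1$ children, for $l=1,\dots,k$, and $c_u$ depends only on $d(u)$. In that case the normalized variances are
\[
v_l=(n_1\cdots n_l\,c_u)^{-1},\qquad d(u)=l .
\]

\section{Variational approximation}

Let $\theta=(\theta_u)$, indexed by the internal nodes, be a linear reparametrization of the internal effects with $\theta_o=\beta$. Its posterior is Gaussian with some precision matrix $H$. A {\it scan} is an ordering of the internal nodes, and a {\it sweep} updates each factor of $q(\theta)=\prod_uq(\theta_u)$ once in that order. With the nodes so ordered, write $H=D+L+L^T$, where $D=\mathrm{diag}(D_u)$ and $L$ is strictly lower triangular.

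The optimal factor $q(\theta_u)$ is normal with variance $1/D_u$, so only the means need to be iterated. Let $x$ be the variational mean minus the posterior mean. The variational objective falls short of its maximum by $Q(x)/2$, where $Q(x)=x^THx$. An update minimizes $Q$ over one coordinate, so a sweep maps $x$ to $Bx$ with $B=-(D+L)^{-1}L^T$. We measure speed by
\[
\rho=\text{spectral radius of }B,\qquad \kappa=\max_{x\ne0}Q(Bx)/Q(x).
\]
Here $\rho$ is the rate of convergence, which is also the rate of the Gibbs sampler with the same scan (Roberts and Sahu, 1997; Tan and Nott, 2014). The number $1-\kappa$ is the fraction of the shortfall that every sweep is guaranteed to remove, and $\rho^2\le\kappa$. Each update is a $Q$-orthogonal projection, so the reversed sweep is the $Q$-adjoint of $B$. Hence $\kappa$ is exactly the rate of the forward--backward scan, which corresponds to the reversible Gibbs sampler.

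Part (a) of the next lemma is a standard estimate for Gauss--Seidel iteration (compare Xu and Zikatanov, 2002).

\begin{lemma}
(a) Let $\Gamma(x)=\sum_u(Lx)_u^2/D_u$. If $\Gamma(x)\le KQ(x)$ for all $x$, then $1-\kappa\ge1/(K+1)$.

(b) If $V$ is the posterior variance of $\beta$, then $1-\kappa\le4/(D_oV)$.
\end{lemma}

\begin{proof}
Put $x'=Bx$ and $\delta=x'-x$. Adding the decreases from the single updates gives $\Delta:=Q(x)-Q(x')=\delta^TD\delta$.

(a) Since $Hx'=L^T\delta$, we have $Q(x')=\delta^TLx'\le\{\Delta KQ(x')\}^{1/2}$. Thus $Q(x')\le K\Delta$.

(b) The minimum of $Q$ for given $x_o$ is $x_o^2/V$. Start from the minimizer with $x_o=1$. Then $D_o\delta_o^2\le\Delta\le\{1-(1+\delta_o)^2\}/V\le2|\delta_o|/V$. It follows that $\Delta/Q(x)\le2|\delta_o|\le4/(D_oV)$.
\end{proof}

\section{Hierarchical centering}

A {\it centering} assigns to each internal node $u$ a set $C(u)$ of strict descendants that meets every downward path from $u$ to a leaf exactly once. Write $u\to w$ if $w\in C(u)$, and define recursively
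\[
\theta_w=\epsilon_w+\sum_{u\to w}\theta_u .
\]
Sum these equations along the path to a leaf $w$. Each internal $\theta_u$ on the path occurs once on each side, so $\theta_w=y_w$. The reparametrized model is therefore again hierarchical. Every $\theta_w$ with $w\ne o$, including each observation, is normal about $\sum_{u\to w}\theta_u$ with precision $c_w$. Setting $x_w=0$ at the leaves, we obtain
\begin{equation}\label{Q}
Q(x)=\sum_{w\ne o}c_we_w^2,\qquad e_w=x_w-\sum_{u\to w}x_u,\qquad D_u=c_u+\sum_{w\in C(u)}c_w .
\end{equation}

Suppose some nodes are {\it marked}, including the root and all leaves. Let $S(u)$ be the set of first marked nodes strictly below $u$. The centering $C(u)=S(u)$ is called {\it conventional}. Its marked nodes are fully centered, in that $\theta_u$ is the sum of the effects from $o$ down to $u$. Its unmarked nodes are non-centered, in that $\theta_u=\epsilon_u$.

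In a balanced model, a centering is {\it levelwise} if $C(u)$ consists of all descendants of $u$ at depth $p(d(u))$, for some map $p$ with $l<p(l)\le k$. There are $k!$ levelwise centerings, of which $2^{k-1}$ are conventional. A scan is levelwise if it updates whole levels one after another, in any order. When all $n_l=1$, every centering and every scan is levelwise.

\section{Centering algorithm}

The algorithm first marks the nodes that are well informed from below. Between marks, it groups effects of comparable importance and forms dyadic partial sums within each group.

\vspace{3mm}
\noindent{\it\textbf{Algorithm 1}:}
\begin{enumerate}
\item Mark the leaves. Moving up the tree, compute $F_u=\sum_{w\in S(u)}c_w$ and mark $u$ if $F_u\ge2c_u$. This marks the root.
\item For unmarked $u$, put $a_u=F_u/c_u<2$. The {\it class} of $u$ is the integer $i\ge0$ with $2^{-i}\le a_u<2^{1-i}$. The {\it index} $\nu(u)$ is the number of nodes of this class on the path from the nearest marked ancestor down to $u$, including $u$. Let $b(u)$ be the largest power of 2 dividing $\nu(u)$.
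\item For marked internal $u$, set $C(u)=S(u)$. For unmarked $u$, let $C(u)$ contain, on each downward path, the first node that either is marked or has the class of $u$ and index $\nu(u)+b(u)$.
\item Scan the unmarked nodes in increasing order of $b(u)$, breaking ties by depth. Then scan the marked internal nodes in decreasing order of depth.
\end{enumerate}
In a balanced model the resulting centering and scan are levelwise.

\begin{theorem}
For every nested model of depth $k$, Algorithm 1 gives
\[
\kappa\le1-\frac1{38k},\qquad\rho\le1-\frac1{76k}.
\]
The variational variance of every linear function of $\theta$ is at least $1/(43k)$ times its posterior variance.
\end{theorem}

\begin{theorem}
Every nested model of depth $k$ has a conventional centering and a scan with $(1-\kappa)^{-1}\le16k^2/(\log k)^2+27k^{3/2}$.
\end{theorem}

Both proofs treat the marked nodes in the same way. For marked $w\ne o$, let $h(w)$ be its nearest marked strict ancestor and let $P(w)$ be the set of nodes strictly between them. Then $|P(w)|\le k-1$. Put $s_w=\sum_{u\in P(w)}e_u$, and for a set $X$ of unmarked nodes put $Z(X)=\sum_{u\in X}e_u^2/a_u$. Since $c_u=\sum_{w\in S(u)}c_w/a_u$ for unmarked $u$,
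\begin{equation}\label{paths}
Q=\sum_{w\ne o\text{ marked}}c_w\{e_w^2+Z(P(w))\}.
\end{equation}
Write $\|f\|^2=\sum c_wf_w^2$, summed over marked $w\ne o$, and write $x_h$ for the function $w\mapsto x_{h(w)}$.

\begin{lemma}
Suppose the marks are given by step 1 and the centering satisfies
\begin{equation}\label{link}
e_w=x_w-x_{h(w)}-s_w\qquad\text{for all marked }w\ne o.
\end{equation}
Then $\|s\|^2+\|x-s\|^2\le26kQ$ and $\|x\|^2+\|x_h\|^2\le35kQ$.
\end{lemma}

\begin{proof}
Let $R=(2kQ)^{1/2}$. As $a_u<2$, the Cauchy--Schwarz inequality and (\ref{paths}) give $\|s\|\le R$ and $\|e+s\|\le R$. The marking rule gives $\|x_h\|^2=\sum F_ux_u^2\ge2\|x\|^2$, where the sum is over marked internal $u$. By (\ref{link}), $\sqrt2\|x\|\le\|x_h\|\le\|x\|+R$. Hence $\|x\|\le(1+\sqrt2)R$, and both $\|x_h\|$ and $\|x-s\|$ are at most $(2+\sqrt2)R$.
\end{proof}

Suppose also that $s_w$ involves only unmarked coordinates of $x$, and that the marked nodes are scanned last, from the bottom up. For marked internal $u$ we then have
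\[
(Lx)_u=-c_us_u-\sum_{w\in S(u)}c_w(x_w-s_w),\qquad D_u=c_u+F_u ,
\]
with the first term absent at the root. By Cauchy--Schwarz,
\begin{equation}\label{marked}
\sum_{u\text{ marked, internal}}(Lx)_u^2/D_u\le\|s\|^2+\|x-s\|^2 .
\end{equation}

\begin{proof}[Proof of Theorem 1]
Fix a marked $w\ne o$, and identify the nodes of one class in $P(w)$ with their indices. If $u$ has index $\nu$, the nodes pointing to $u$ are $\nu-2^j$ for $2^j<b(u)$. By induction, $x_u$ is the sum of $e$ over the {\it block} $(\nu-b(u),\nu]$. If the class has $m$ nodes in $P(w)$, those pointing to $w$ are the ones with $\nu(u)\le m<\nu(u)+b(u)$. Their blocks partition $\{1,\dots,m\}$ and have distinct sizes, given by the binary expansion of $m$. The only other node pointing to $w$ is $h(w)$. Thus (\ref{link}) and (\ref{marked}) hold, and the marked nodes contribute at most $26kQ$ to $\Gamma$.

If $x_u$ occurs in the linear form $e_{u'}$, let $\ell_{u',u}$ be the part of that form involving nodes scanned before $u$. By (\ref{Q}), $(Lx)_u=\sum_{u'}\pm c_{u'}\ell_{u',u}$ and $D_u=\sum_{u'}c_{u'}$, with both sums over the forms containing $x_u$. So $(Lx)_u^2/D_u\le\sum_{u'}c_{u'}\ell_{u',u}^2$. Splitting the precisions as in (\ref{paths}), the unmarked nodes contribute at most
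\begin{equation}\label{unmarked}
\sum_{w\ne o\text{ marked}}c_w\Bigg\{\sum_{u'\in P(w)}\frac1{a_{u'}}\sum_u\ell_{u',u}^2+\sum_{u\in P(w),\,u\to w}\ell_{w,u}^2\Bigg\}.
\end{equation}

Consider the first sum in braces. If $u'$ has index $\nu$, the variables in $e_{u'}$ are scanned in the order $\nu-1,\nu-2,\nu-4,\dots$, and finally $\nu$. Up to sign, the $\ell_{u',u}$ are therefore the sums of $e$ over the open intervals $X=(\nu-2^j,\nu)$ with $2^j$ dividing $\nu$. Within a class the values of $a$ differ by a factor less than 2, so $\ell_{u',u}^2/a_{u'}\le2^{j+1}Z(X)$. For fixed $j$ these intervals are disjoint. Summing over $2^j\le k-1$ bounds the first sum by $4(k-1)Z(P(w))$.

In the second sum, $\ell_{w,u}$ involves only blocks of size at most $b(u)$, and at most one block of each size from each class. These cover fewer than $2b(u)$ nodes per class. The total of $a$ over them is less than $2b(u)\sum_{i\ge0}2^{1-i}=8b(u)$, so $\ell_{w,u}^2\le8b(u)Z(P(w))$. The sizes $b(u)$ in this sum add up to $|P(w)|$, which bounds it by $8(k-1)Z(P(w))$.

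Hence (\ref{unmarked}) is at most $12(k-1)Q$, and $\Gamma\le(38k-1)Q$. Lemma 1(a) and $\rho^2\le\kappa$ give the two rates.

Finally we bound $x^TDx$, again splitting the precisions as in (\ref{paths}). On the path $P(w)$, an unmarked $x_u^2$ has weight $1/a_u$ from its own form. It has a further weight $1/a_{u'}$ if $u\to u'\in P(w)$, or 1 if $u\to w$. Each of the two terms is at most $2b(u)Z(\text{block of }u)$. Blocks of equal size are disjoint, so the unmarked nodes contribute at most $8(k-1)Q$. The marked nodes contribute $\|x\|^2+\|x_h\|^2\le35kQ$. Thus $D\preceq43kH$, which is equivalent to $D^{-1}\succeq H^{-1}/(43k)$.
\end{proof}

\begin{proof}[Proof of Theorem 2]
Let $\lambda=(\log k)/(2k)$. Apply step 1 to the tilted precisions $\hat c_u=c_u\exp\{\lambda d(u)\}$, and take the conventional centering with these marks. Scan the unmarked nodes first and then the marked nodes from the bottom up. Now $e_u=x_u$ for unmarked $u$, so (\ref{link}) and (\ref{marked}) hold. Since $c\le\hat c\le k^{1/2}c$, Lemma 2 applied to $\hat c$ bounds (\ref{marked}) by $26k^{3/2}Q$.

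For $u\in P(w)$ put $a_{uw}=2\exp[-\lambda\{d(w)-d(u)\}]$. Then $\sum_{u\in P(w)}a_{uw}\le2/\lambda$, and the marking rule gives $\sum_{w\in S(u)}c_w/a_{uw}<c_u$. For unmarked $u$ we have $(Lx)_u=\sum_{w\in S(u)}c_ws_{w,u}$, where $s_{w,u}$ is the sum of $e$ over the nodes of $P(w)$ scanned before $u$. Two applications of Cauchy--Schwarz give
\[
\sum_{u\text{ unmarked}}\frac{(Lx)_u^2}{D_u}\le\sum_wc_w\sum_{u\in P(w)}a_{uw}s_{w,u}^2
\le\frac4{\lambda^2}\sum_wc_w\sum_{u\in P(w)}\frac{e_u^2}{a_{uw}}\le\frac{4Q}{\lambda^2}.
\]
Lemma 1(a) completes the proof.
\end{proof}

A proper Gaussian prior on $\beta$ increases $Q$ and $D_o$ and leaves $L$ unchanged, so both theorems also hold for such priors.

\section{Lower bounds on the rate of convergence}

We now show that Theorems 1 and 2 have the right order in $k$. All models in this section are balanced.

\subsection{Reduction to averaging on a tree}

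Fix a levelwise centering $p$ and a levelwise scan, and put $r=p(0)$. We use two invariant subspaces from the multigrid decomposition of Zanella and Roberts (2021).

By symmetry, $B$ preserves the vectors that are constant on each level. For such a vector let $e_l$ be the value of $e$ at depth $l$, and put $f_l=e_l/v_l$. Then $f_1,\dots,f_k$ are free coordinates, with
\[
Q=\sum_lv_lf_l^2,\qquad x_o=-\sum_lv_lf_l .
\]
The minimizer of $Q$ for given $x_o$ lies in this subspace, so $V=\sum_lv_l$. Updating level $l\ge1$ changes $e_l$ and $e_{p(l)}$ by opposite amounts. It therefore replaces $f_l$ and $f_{p(l)}$ by their $v$-weighted average. Updating level 0 resets $f_r$ to zero. Let $\bar B$ be the nonnegative matrix of this sweep and $\bar\rho\le\rho$ its spectral radius. Averaging over levels commutes with $B$, so the error in $\beta$ is governed by $\bar B$.

If $n_1\ge2$, consider also vectors that are constant on the levels of one branch of the root, opposite on a second branch, and zero elsewhere. The update of $\beta$ leaves them unchanged. On these contrasts $B$ acts as $B_0$, the averaging sweep without the reset, restricted to $\sum_lv_lf_l=0$.

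The edges $\{l,p(l)\}$, $1\le l<k$, form a tree on $\{1,\dots,k\}$. Root this tree at $r$. Let $l^*$ be the parent of $l$, and let $V_l$ be the total of $v$ over the subtree of $l$. Given numbers $g_l$ for $l\ne r$, the edge $\{l,l^*\}$ places a {\it factor} $1+g_l/v_l$ at $l$ and a factor $1-g_l/v_{l^*}$ at $l^*$. Let $\Pi_l$ be the product of the factors at $l$. Throughout we write $t=\zeta-1$.

\begin{lemma}
(i) If $\zeta>1$ and $\zeta\bar\rho<1$, there are numbers $g_l$ with $tV_l<g_l\le v_{l^*}$ and $\Pi_l>\zeta$ for all $l\ne r$.

(ii) If all factors are positive and $\Pi_l=\zeta$ for all $l\ne r$, then $\bar\rho\le1/\zeta$.

(iii) If $n_1\ge2$ and complex numbers $g_l$ give $\Pi_l=\zeta\notin\{0,1\}$ for all $l$, then $1/\zeta$ is an eigenvalue of $B$.
\end{lemma}

\begin{proof}
(i) The vector $f=\sum_{n\ge0}(\zeta\bar B)^n\mathbf1$ is positive and satisfies $f>\zeta\bar Bf$. Run one sweep from $f$. The values at $l\ne r$ stay positive, and the value at $r$ stays nonnegative. Suppose the update of edge $\{l,l^*\}$ produces the common value $\phi>0$. The two values just before it are then $\phi(1+g_l/v_l)$ and $\phi(1-g_l/v_{l^*})$ for some $g_l\le v_{l^*}$. Each factor is the ratio of successive values, so $\Pi_l=f_l/(\bar Bf)_l>\zeta$ for $l\ne r$. If the children $j$ of $l$ have $g_j>0$, then
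\[
1+g_l/v_l>(1+t)\prod_j(1-g_j/v_l)^{-1}\ge1+t+\sum_jg_j/v_l .
\]
Induction from the leaves gives $g_l>tV_l$.

For (ii) and (iii) we reverse this construction. Give each $l$ a nonzero starting value $f_l$, and divide its current value by the corresponding factor whenever one of its edges is scanned. As the graph is a tree, the ratios $f_l/f_{l^*}$ can be chosen so that the two ends of each edge agree just after that edge is scanned. This common value is the weighted average of the two preceding values. Hence $(B_0f)_l=f_l/\Pi_l$.

In (ii), first rotate the scan so that the reset comes last, which does not change $\bar\rho$. We may take $f>0$, and then $\bar Bf\le f/\zeta$. In (iii), $B_0f=f/\zeta$. Averaging conserves $\sum_lv_lf_l$ and $\zeta\ne1$, so this sum is zero and $f$ is a contrast.
\end{proof}

\subsection{General centerings}

\begin{theorem}
Fix any balanced design of depth $k$, and let $m=\lfloor k/2\rfloor$.

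(a) If $v_l=\max\{1,(2^{l/m}-1)^{-1}\}$, every levelwise centering and levelwise scan has
\[
\rho\ge\bar\rho\ge2^{-1/m}\ge1-\frac{\log4}{k-1}.
\]

(b) For any $v_1,\dots,v_k$, some conventional levelwise centering has $\bar\rho\le1-1/k$.

(c) If all $v_l=1$, every centering and scan, levelwise or not, has $\kappa\ge1-4/k$. The variational variance of $\beta$ is exactly $1/k$ times its posterior variance.
\end{theorem}

When all $n_l=1$, part (a) covers every centering and every scan. Together with Theorem 1 it gives
\[
\frac1{76k}\le\inf_{\text{models of depth }k}\ \max_{\text{centerings, scans}}(1-\rho)\le\frac{\log4}{k-1}.
\]
Part (b) continues the known values $1/2$ and $2/3$ to every depth, for the level means and hence for $\beta$. It shows that, for $\bar\rho$, the constant $\log4$ in (a) cannot be replaced by a constant below 1. Part (c) shows that the other two bounds in Theorem 1 also have the right order.

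\begin{proof}
(a) Put $\zeta=2^{1/m}$. Then $v_l=1/(\zeta^l-1)$ for $l\le m$ and $v_l=1$ for $l\ge m$. Also $tv_l\le tv_1=1$ for all $l$. Suppose that $\zeta\bar\rho<1$, and take $g$ from Lemma 3(i).

Suppose first that $r\ge m$. Some $l\ne r$ has $tv_l=1$, namely $l=1$ if $m\ge2$ and any $l\ne r$ if $m=1$. The child $j$ of $r$ whose subtree contains $l$ has $g_j>tV_j\ge1=v_r$, which is impossible.

So $r<m$. Let $j$ be the last term less than $m$ in the sequence $r,p(r),p(p(r)),\dots,k$, and let $s=p(j)$. Then $s^*=j$ and $v_s=1$. Every $l>j$, including $s$, is joined to $k$ by an increasing path, which avoids $j$. Hence all these $l$ lie in the subtree of $s$. For each child $i$ of $s$,
\[
0<1-g_i<1-tV_i\le\prod_{l\text{ in the subtree of }i}(1-tv_l).
\]
Using $g_s\le v_j$ and $v_s=v_k$, we obtain
\[
\zeta<\Pi_s\le\Phi_j:=(1+v_j)\prod_{j<l<k}(1-tv_l).
\]
For $2\le l\le m$ the variances satisfy
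\[
(1+v_{l-1})(1-tv_l)=\frac{\zeta^{l-1}}{\zeta^{l-1}-1}\cdot\frac{\zeta^l-\zeta}{\zeta^l-1}=1+v_l .
\]
Therefore $\Phi_j=\Phi_m=2(1-t)^{k-1-m}\le\zeta^{2m+1-k}\le\zeta$, a contradiction.

(b) Fix $z\in(1-1/k,1)$ and put $\zeta=1/z$, so that $tz=1-z$. Mark level $k$ and work upwards to level 1. At each stage let $v$ be the variance of the most recently marked level. Let $P$ be $z$ times the product of the factors placed there by its children so far, so that initially $P=z$. If the next level has variance $v'$, put $\xi=Pv'/v$.

If $\xi\le z$, leave the new level unmarked and give it $g=tv'$. Its product is $\zeta$, and $P$ becomes $P-t\xi\ge P-(1-z)$. If $\xi>z$, mark the new level and give the previous marked level $g=v(1/P-1)$. The product at that previous level is then $\zeta$, and $P$ becomes $z\{1-(1-P)/\xi\}\ge P-(1-z)$.

Thus $1\ge P\ge1-k(1-z)>0$ throughout, and all factors are positive. The last level marked is $r$, and Lemma 3(ii) gives $\bar\rho\le z$. There are finitely many centerings, so we may let $z$ decrease to $1-1/k$.

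(c) Here $c_w$ equals the fraction of the leaves that descend from $w$. Hence $D_o=\sum_{w\in C(o)}c_w=1$ for every centering, while $V=k$. Apply Lemma 1(b).
\end{proof}

\subsection{Conventional centerings}

\begin{theorem}
There is an absolute constant $A$ with the following property. Take any balanced design of depth $k\ge3$, any conventional levelwise centering and any levelwise scan.

(a) If $v_l=k^{4l/k}$, then $1-\kappa\le A(\log k)^2/k^2$.

(b) If $n_1\ge2$ and all $v_l=1$, then $1-\rho\le A\log\log k/(k\log k)$.
\end{theorem}

Taking all $n_l=1$ in (a) and using Theorem 2, the best conventional value of $1-\kappa$ has worst-case order exactly $(\log k)^2/k^2$. In the models of both parts, Algorithm 1 makes $1-\kappa$ and $1-\rho$ at least $1/(76k)$. Part (b) is proved in Section 9.

\begin{proof}[Proof of (a)]
We may assume that $k$ is large. Put $\lambda=4(\log k)/k$, so that $v_l=\exp(\lambda l)$. If $r\le k/2$, then $D_o=1/v_r$, and Lemma 1(b) gives $1-\kappa\le4v_r/v_k\le4/k^2$.

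Let $r>k/2$. The centering is conventional, so levels $1,\dots,r-1$ are all leaves of the averaging tree attached to $r$. Their relative weights $v_l/v_r$ are at most 1 and add up to at least $1/(2\lambda)$. At most two other updates involve $f_r$, those of levels 0 and $r$. These divide the leaves, in scan order, into at most three runs. Choose a run whose relative weights $a_1,\dots,a_n$, in scan order, have sum $\mu\ge1/(6\lambda)\ge4$.

Put $\sigma_j=a_1+\dots+a_j$ and $\phi_j=\min(\sigma_j,\mu-\sigma_j)$. Then $\phi_0=\phi_n=0$ and $|\phi_j-\phi_{j-1}|\le a_j$. Start the $j$th leaf of the run at $\phi_j+(\phi_j-\phi_{j-1})/a_j$, and start every other coordinate of $f$ at zero. The $j$th update of the run moves $f_r$ from $\phi_{j-1}$ to $\phi_j$ and leaves the leaf at $\phi_j$. All updates outside the run act on zeros. The sweep therefore reduces $Q$ by
\[
v_r\sum_j(\phi_j-\phi_{j-1})^2(1+1/a_j)\le2v_r\mu .
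\]
The indices with $\mu/4\le\sigma_j\le3\mu/4$ have total weight at least $\mu/2-1\ge\mu/4$. So the final value of $Q$ is $v_r\sum_ja_j\phi_j^2\ge v_r\mu^3/64$. Hence $1-\kappa\le128/\mu^2\le128(6\lambda)^2$.
\end{proof}

\section{Examples}

\subsection{One mixture component}

Take one component of the model of Tan and Nott (2014), with known memberships and variances, a flat prior on $\beta$, and all three design matrices equal to a column of ones. This is a nested model of depth 3 whose root has the single child $b$. Their non-centered, partially centered and fully centered algorithms have $(p(0),p(1),p(2))$ equal to $(3,3,3)$, $(2,3,3)$ and $(1,2,3)$. The second is not conventional.

For balanced data, the second and third give averaging trees that are paths $i,j,l$, with the reset at $i$. Resetting $i$, averaging $i$ with $j$, and then averaging $j$ with $l$ shows that
\[
\bar\rho=1-\frac{v_iv_j}{(v_i+v_j)(v_j+v_l)}.
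\]
Full centering is $(i,j,l)=(1,2,3)$, in agreement with Zanella and Roberts (2021), and partial centering is $(2,3,1)$. When the units have unequal numbers of observations, Theorem 1 supplies a unit-specific centering whose rate is bounded away from one uniformly in those numbers and in the variances.

\subsection{Eight levels}

Let $k=8$ and all $v_l=1$. Algorithm 1 marks only the root and the observations, and places levels $1,\dots,7$ in one class. Along each path the parameters are
\[
\beta,\quad\epsilon_1,\quad\epsilon_1+\epsilon_2,\quad\epsilon_3,\quad\epsilon_1+\dots+\epsilon_4,\quad\epsilon_5,\quad\epsilon_5+\epsilon_6,\quad\epsilon_7 ,
\]
and an observation has mean $\beta+\theta_4+\theta_6+\theta_7$. Full centering would make the averaging tree a long path, and non-centering would make it a large star. The dyadic sums keep both its diameter and its degrees small.

\section{Conclusion}

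For nested Gaussian models with $k$ levels of scalar effects and known variances, the best hierarchical centering has a worst-case spectral gap of order $1/k$. The size and imbalance of the design do not affect this order. Skipping levels, as Tan and Nott did in one case, improves the worst-case guaranteed progress per sweep by a factor of order $k/(\log k)^2$ over conventional centering.

The constants have not been optimized, and the one in Theorem 4(b) is very large. We have not determined the exact worst-case order of $1-\rho$ for conventional centerings. The lower bounds concern centerings as defined in Section 4, under deterministic scans. They do not apply to partial non-centering with real weights (Papaspiliopoulos {\it et al.}, 2007) or to direct elimination on the tree (Papaspiliopoulos {\it et al.}, 2021). Unknown variances and unknown mixture memberships are also outside the analysis.

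\section{Supplementary materials}

This section proves Theorem 4(b). The idea is that a fast conventional centering can mark only a few levels near the top. The long runs of unmarked levels between them then share an approximate period, which produces a slowly decaying oscillation.

Let $K\ge1$ be an integer, put $M=1000K$ and $\gamma=1/(Kk)$, and assume that
\begin{equation}\label{large}
k\ge80M^2(13M^2)^{2M}.
\end{equation}
For large $k$ this allows $K$ of order $\log k/\log\log k$. It therefore suffices to derive a contradiction from $\rho<1/(1+\gamma)$.

\vspace{2mm}
\noindent{\it Step 1: a characteristic equation.}
Let $J$ be the set of $n\in\{1,\dots,k-1\}$ for which level $k-n$ is marked. Define $\Psi_1(\zeta)=\zeta$ and
\[
\Psi_{n+1}=\frac{\zeta}{2-\Psi_n}\quad(n\in J),\qquad\Psi_{n+1}=\frac{\Psi_n}{2-\zeta}\quad(n\notin J).
\]
Since $1/(2-\zeta)$ is a probability generating function with mean 1, each $\Psi_n$ is a probability generating function with mean $n$. For $G_n=\Psi_n-1$ the recursion reads
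\begin{equation}\label{G}
G_1=t,\qquad G_{n+1}=\frac{G_n+t}{1-\chi_n},\qquad
\chi_n=\begin{cases}G_n,&n\in J,\\ t,&n\notin J.\end{cases}
\end{equation}
Assign $g=t$ to each unmarked level. To each marked level other than $r$ assign $g=G_n$, where $k-n$ is the next marked level above it. This assignment gives $\Pi_l=\zeta$ for $l\ne r$, and $\Pi_r=\zeta/\Psi_k$.

At $\zeta=1+\gamma$, induction from the bottom shows that these values are strictly smaller than those supplied by Lemma 3(i), which are at most 1. Thus all $\chi_n<1$ there. The power series consequently converge, and no denominator vanishes, on $|\zeta|\le1+\gamma$. Write $\Psi=\Psi_k$ and note that $\Psi(0)=0$. By Lemma 3(iii), the only root of $\Psi(\zeta)=1$ in this disc is $\zeta=1$. We shall find another.

\vspace{2mm}
\noindent{\it Step 2: behaviour near $\zeta=1$.}
At $t=\gamma$, (\ref{G}) shows that $G_n\ge n\gamma$. It also shows that the positive sequence $1/G_n$ decreases, and does so by at least 1 at each $n\in J$. Hence $J$ has at most $1/(i\gamma)$ elements greater than or equal to $i$, and
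\[
\sum_{j\in J,\,j\le n}j^2\le\sum_{i\le n}\frac{2i}{i\gamma}=\frac{2n}{\gamma}.
\]
Now let $0<t\le\gamma/40$. We claim that $G_n-nt\le18nt^2/\gamma$ for all $n\le k$. If this holds up to $n<k$, then $G_j\le2jt\le1/20$ for $j\le n$, and so $G_{j+1}\le4jt$. Summing the identity $G_{j+1}-G_j-t=\chi_jG_{j+1}$ gives
\[
G_{n+1}-(n+1)t\le8t^2\sum_{j\in J,\,j\le n}j^2+4t^2\sum_{j\le n}j\le\frac{18nt^2}{\gamma},
\]
because $n+1\le1/\gamma$. This proves the claim. The Taylor coefficients of $\Psi$ at 1 are nonnegative, so
\begin{equation}\label{taylor}
|\Psi(1+t)-1-kt|\le18k|t|^2/\gamma\qquad\text{for complex }|t|\le\gamma/40 .
\end{equation}

\vspace{2mm}
\noindent{\it Step 3: an approximate period.}
Divide levels $1,\dots,k$ into segments, each consisting of a marked level and the run of unmarked levels directly above it. Starting from the value 1 and working upwards, a segment of size $m$ applies the map $z\mapsto\alpha\varphi(z)$, where
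\[
\varphi(z)=\frac1{2-z},\qquad\alpha=\zeta(2-\zeta)^{1-m}=\zeta^m(1-t^2)^{1-m}.
\]
The final value is $\Psi(\zeta)$. Let $\zeta=\exp(\mathrm i\omega)$. Then $|1-t^2|\ge1$, so $|\alpha|\le1$ and $|\alpha-\zeta^m|\le k\omega^2$.

Select the top $M$ segments, or all segments if there are fewer. By Dirichlet's simultaneous approximation theorem, there is an integer $N$ with $1\le N\le(13M^2)^M$ such that $Nm/k$ is within $1/(13M^2)$ of an integer for each selected size $m$. Take $\omega=2\pi N/k$ and $\zeta_0=\exp(\mathrm i\omega)$. By (\ref{large}), $k\omega^2\le1/(2M^2)$, so $|\alpha-1|\le M^{-2}$ for each selected segment. Also $2\pi/k\le\omega\le\pi$, so $|\zeta_0-1|\ge4/k$.

The map $\varphi$ sends the closed unit disc into itself and is 1-Lipschitz there. Replacing the selected $\alpha$ by 1 therefore changes the final value by at most $1/M$. After the replacement, that value is either 1 or the $M$th iterate $\varphi^M(z)$ of a point $z\ne1$ in the disc. Now $\{1-\varphi(z)\}^{-1}=1+(1-z)^{-1}$, and $(1-z)^{-1}$ has positive real part. Hence $|1-\varphi^M(z)|\le1/M$, and
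\[
|\Psi(\zeta_0)-1|\le\eta:=2/M=1/(500K).
\]

\vspace{2mm}
\noindent{\it Step 4: an exact root.}
Put $\delta=\gamma/100$, so that $\eta=0.2k\delta$, and let $|z-1|=\delta$. By (\ref{taylor}), $|\Psi(z)-1|\ge0.82k\delta$. If $T$ is a random variable with generating function $\Psi$, then
\[
\Psi(\zeta_0z)-\Psi(z)=\Psi(\zeta_0)-1+E\{(\zeta_0^T-1)(z^T-1)\}.
\]
We have $E|\zeta_0^T-1|^2=2\{1-\mathrm{Re}\,\Psi(\zeta_0)\}\le2\eta$. Using $|z^T-1|\le(1+\delta)^T-1$, then (\ref{taylor}) and $\Psi(1+\delta)\ge1+k\delta$, we also have
\[
E|z^T-1|^2\le\Psi\{(1+\delta)^2\}-2\Psi(1+\delta)+1\le75k\delta^2/\gamma=75K(k\delta)^2 .
\]
By Cauchy--Schwarz,
\[
|\Psi(\zeta_0z)-\Psi(z)|\le(0.2+\sqrt{0.3})\,k\delta<|\Psi(z)-1| .
\]
Since $\Psi(z)-1$ vanishes at $z=1$, Rouch\'e's theorem gives a point $z$ with $|z-1|<\delta$ and $\Psi(\zeta_0z)=1$. The root $\zeta_0z$ has modulus less than $1+\gamma$, and it differs from 1 because $|\zeta_0-1|\ge4/k>\delta$. This contradicts Step 1. \qed

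\begin{small}
\section*{References}

\bib Anderson, B.D.O., Yu, C. and Morse, A.S. (2010). Convergence of periodic gossiping algorithms. In {\it Perspectives in Mathematical System Theory, Control, and Signal Processing}. Springer.

\bib Fenwick, P.M. (1994). A new data structure for cumulative frequency tables. {\it Software: Practice and Experience}, 24, 327--336.

\bib Gelfand, A.E., Sahu, S.K. and Carlin, B.P. (1995). Efficient parametrisations for normal linear mixed models. {\it Biometrika}, 82, 479--488.

\bib Goplerud, M., Papaspiliopoulos, O. and Zanella, G. (2023). Partially factorized variational inference for high-dimensional mixed models. arXiv:2312.13148.

\bib Papaspiliopoulos, O., Roberts, G.O. and Sk\"old, M. (2007). A general framework for the parametrization of hierarchical models. {\it Statistical Science}, 22, 59--73.

\bib Papaspiliopoulos, O., Stumpf-F\'etizon, T. and Zanella, G. (2021). Scalable Bayesian computation for crossed and nested hierarchical models. arXiv:2103.10875.

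\bib Roberts, G.O. and Sahu, S.K. (1997). Updating schemes, correlation structure, blocking and parameterization for the Gibbs sampler. {\it Journal of the Royal Statistical Society: Series B}, 59, 291--317.

\bib Sun, R. and Ye, Y. (2021). Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version. {\it Mathematical Programming}, 185, 487--520.

\bib Tan, S.L. and Nott, D.J. (2014). Variational approximation for mixtures of linear mixed models. {\it Journal of Computational and Graphical Statistics}, 23, 564--585. arXiv:1112.4675.

\bib Xu, J. and Zikatanov, L. (2002). The method of alternating projections and the method of subspace corrections in Hilbert space. {\it Journal of the American Mathematical Society}, 15, 573--597.

\bib Yserentant, H. (1986). On the multi-level splitting of finite element spaces. {\it Numerische Mathematik}, 49, 379--412.

\bib Zanella, G. and Roberts, G.O. (2021). Multilevel linear models, Gibbs samplers and multigrid decompositions (with discussion). {\it Bayesian Analysis}, 16, 1309--1391. arXiv:1703.06098.
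\end{small}

\end{document}
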